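# Incomparability of Switching Rates for the Multidimensional Zig-Zag Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the one-dimensional Zig-Zag process, Bierkens and Duncan found that the canonical switching rates minimise the asymptotic variance, that a central limit theorem (CLT) holds for unimodal targets under a moment condition, and that the effective sample size can exceed the number of switches. We establish limits to all three conclusions in higher dimension. For $d\ge2$, two different position-dependent excess switching rates are never ordered: each gives the smaller variance for some smooth, compactly supported observable. For discounted variances this holds for every positive $C^1$ target density, and for asymptotic variances it holds under a mixing condition. We also construct smooth unimodal densities on $\mathbb R^2$ with exponential tails for which averages of the canonical process converge as slowly as desired, whereas every constant positive excess rate gives a CLT for all square integrable observables. Finally, for $d\ge 2$ and under the mixing condition, the worst-case effective sample size per switch is at most $4/d$. In dimension one it has no universal bound.

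## 1. Introduction

The Zig-Zag process [8, 10] samples from a density $\pi$ on $\mathbb R^d$ by moving with a velocity in $\{-1,+1\}^d$ whose components change sign one at a time. The target determines the switching rates only up to a non-negative *excess rate* $\gamma$, and the choice $\gamma=0$ is called *canonical*. An expectation $\pi(f)$ is estimated by $\pi_T(f)=T^{-1}\int_0^Tf(X(t))\,dt$. We measure the error of the stationary process by the asymptotic variance
$$\sigma^2(f)=\limsup_{T\to\infty}T\operatorname{Var}[\pi_T(f)].$$

For $d=1$ and $\pi=e^{-U}$, Bierkens and Duncan [7] obtained, under a drift condition,
$$\sigma^2(f)=2\int(|U'|+2\gamma)\,\psi^2\,\pi\,dx,\qquad \psi(x)=\frac1{\pi(x)}\int_x^\infty(f-\pi(f))\,\pi\,dy.\tag{1}$$
Hence the canonical rates are optimal for all observables simultaneously. They also proved a CLT for the canonical process which covers all bounded observables when the target is unimodal with finite mean. For moments of a Gaussian they found an effective sample size larger than the number of switches.

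Formula (1) has guided the choice of rates in higher dimension as well; see [11, Section 1.3] and [4, Section 2.4]. Its validity as a guide there has remained unclear. Andrieu and Livingstone [2] developed a Peskun–Tierney criterion for non-reversible samplers. For the Zig-Zag process it gives the one-dimensional ordering, and a comparison of partial with full refreshment at equal total rate. The recent survey [6] states monotonicity in $\gamma$ for $d=1$ only.

Our main result, Theorem 1, shows that for $d\ge2$ no such ordering exists. Under a mixing condition, if one position-dependent excess rate is at least as good as another for all observables, then the two coincide. For the discounted variances used in [2], no mixing condition is needed. The proof exploits observables that oscillate rapidly but are nearly constant along one direction of motion. Excess switching can also help for ordinary observables: it reduces the asymptotic variance of $x_1x_2$ under the standard Gaussian, if it is placed near the mode.

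The gain can be infinite. Theorem 2 provides a smooth unimodal density on $\mathbb R^2$, comparable to a product of Laplace densities, for which the canonical process is ergodic but estimates the mean as slowly as we please. For the same density every constant $\gamma>0$ gives a CLT on all of $L^2(\pi)$. The closest earlier example we know is the reducible process with the non-smooth potential $\max(|x_1|,|x_2|)$ in [11, Example 1]. The positive part needs its own proof, because the hypocoercive estimates of [1, 15] assume bounds on second derivatives of the potential.

Theorem 3 bounds the worst-case effective sample size per switch by $4/d$ for $d\ge2$, under the mixing condition. A cost of order $d$ switches per sample was found for the standard Gaussian in [9], and a lower bound of order $\sqrt d$ for more general piecewise deterministic samplers is the subject of [12]. Our bound holds for each individual target satisfying the assumptions, with a universal constant.

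Two of our tools are borrowed. Oscillating test functions are familiar in kinetic theory, where they explain why velocity averaging [13] fails for finite velocity sets. Our upper bounds adapt the forward–backward martingale argument of Lyons and Zheng [16].

Section 2 describes the process and our assumptions. Section 3 compares switching rates, Section 4 contains the counterexample to the CLT, and Section 5 treats effective sample size. Technical proofs are collected in Appendix A.

### 1.1. Notation

Let $E=\mathbb R^d\times\{-1,+1\}^d$, and let $F_i\theta$ be $\theta$ with its $i$th sign reversed. For $g:E\to\mathbb R$ put $D_ig(x,\theta)=g(x,F_i\theta)-g(x,\theta)$. The even and odd parts of $g$ under $\theta\mapsto-\theta$ are $g^e$ and $g^o$. An *observable* is a function of $x$ alone. For a random variable, $\|\cdot\|$ is the $L^2$ norm. The functions of mean zero in $L^2(\pi)$ form $L^2_0(\pi)$. Positive constants $c,C$ may change from line to line.

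## 2. The Zig-Zag process

The following is assumed throughout.

**Assumption 1.** The target is a probability density $\pi=e^{-U}$ with $U\in C^1(\mathbb R^d)$. The switching rates are
$$\lambda_i(x,\theta)=(\theta_i\partial_iU(x))^++\gamma_i(x,\theta),$$
where $\gamma_i\ge0$ is continuous and does not depend on $\theta_i$.

We call $\gamma$ *positional* if it does not depend on $\theta$ at all. The process $Z=(X,\Theta)$ has generator
$$Lg=\theta\cdot\nabla g+\sum_i\lambda_iD_ig.$$
The product $\mu$ of $\pi$ and the uniform law on the velocities is invariant [8]. We take $Z(0)\sim\mu$ unless stated otherwise.

Put $n_i=\frac12|\partial_iU|+\gamma_i$ and $n=\sum_in_i$, so that
$$\lambda_i=n_i+\tfrac12\theta_i\partial_iU.\tag{2}$$
In particular $\mu(\lambda_iw)=\mu(n_iw)$ whenever $w\ge0$ does not depend on $\theta_i$.

Fix an initial velocity and the list $i_1,\dots,i_m$ of components switched during $[0,T]$. The initial position and the switching times $t_1<\dots<t_m$ then have the Lebesgue sub-probability density
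$$2^{-d}\sqrt{\pi(X(0))\,\pi(X(T))}\;\exp\Big(-\int_0^Tn(Z(t))\,dt\Big)\prod_{j=1}^m\lambda_{i_j}(Z(t_j-)).\tag{3}$$
This is the usual density of a jump process, rewritten using $\sum_i\lambda_i=n+\frac12\frac{d}{dt}U(X(t))$. It implies the following known symmetry; compare [2].

**Proposition 1.** *The reversed path $(X(T-t),-\Theta((T-t)-))_{0\le t\le T}$ is a stationary Zig-Zag process with excess rates $\gamma_i^*(x,\theta)=\gamma_i(x,-\theta)$.*

*Proof.* Reversal acts on $(X(0),t_1,\dots,t_m)$ by an affine map with determinant $\pm1$. A switch from $\theta$ to $F_i\theta$ becomes a switch from $-F_i\theta$ to $-\theta$. Since $\lambda_i^*(x,-F_i\theta)=\lambda_i(x,\theta)$ and $n^*(x,-\theta)=n(x,\theta)$, the densities (3) agree. ∎

For $s>0$ the *discounted variance* is
$$\sigma_s^2(g)=2\int_0^\infty e^{-st}\operatorname{Cov}\big(g(Z(0)),g(Z(t))\big)\,dt.\tag{4}$$
To include $s=0$ we use a local mixing condition.

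**Assumption 2.** For each compact $K\subset E$ there is an integrable function $\beta_K$ on $[0,\infty)$ such that
$$|\operatorname{Cov}(g(Z(0)),h(Z(t)))|\le\beta_K(t)\sup|g|\sup|h|$$
for all continuous $g,h$ supported in $K$.

Under this assumption $\sigma_0^2(g)=\sigma^2(g)$ for $g\in C_c(E)$. In all cases (4) is a non-negative quadratic form, so $\sigma_s$ is a seminorm on $C_c(E)$.

*Remark 1.* Suppose that $U\in C^3$ has a nondegenerate local minimum, and that $\max(1,|\nabla^2U|)/|\nabla U|$ and $|\nabla U|/U$ tend to zero at infinity. For bounded $\gamma$, [11, Theorem 2] and its proof bound the total variation distance to $\mu$ at time $t$, starting from $z$, by $CV(z)e^{-ct}$, with $V$ a continuous Lyapunov function. Assumption 2 follows. This covers every nondegenerate Gaussian target.

## 3. Comparison of switching rates for the Zig-Zag process

We first compute the variance of rapidly oscillating observables, then deduce the main theorem, and finally consider a Gaussian example.

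### 3.1. Oscillating observables

In both lemmas $s\ge0$, and Assumption 2 is required only if $s=0$. The proofs are in Appendix A.1.

**Lemma 1.** *For $g\in C_c(E)$ and $\xi\in\mathbb R^d\setminus\{0\}$,*
$$\lim_{\omega\to\infty}\sigma_s^2\big(g\cos(\omega\xi\cdot x)\big)=\int_0^\infty e^{-st}\,\mathbb E\big[g(Z(0))g(Z(t));\ \xi\cdot\Theta=0\text{ on }[0,t]\big]\,dt.$$

If $\xi$ is orthogonal to no velocity, this limit vanishes and we need the next order.

**Lemma 2.** *Suppose $\xi\cdot\theta\ne0$ for every velocity $\theta$. Let $a\in C_c^\infty(\mathbb R^d)$ and $b(x,\theta)=a(x)/(\xi\cdot\theta)$. Then*
$$\lim_{\omega\to\infty}\sigma_s^2\big(\omega a\sin(\omega\xi\cdot x)\big)=s\,\mu(b^2)+\frac12\sum_i\mu\big(n_i(D_ib)^2\big).$$

Call $\xi$ *adapted* to a velocity $\theta$ if the velocities orthogonal to $\xi$ are exactly $\pm\theta$. No other velocity is parallel to $\theta$, so for $d\ge2$ the adapted vectors are non-zero and dense in $\theta^\perp$.

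For adapted $\xi$, the event in Lemma 1 says that the process starts with velocity $\pm\theta$ and does not switch. Take $g=a(x)$ and write $A=a\sqrt\pi$. By (3) the limit in Lemma 1 equals
$$\Lambda(a)=2^{-d}\int_{\mathbb R^d}\int_0^\infty e^{-st}A(x)A(x+t\theta)\sum_\pm\exp\Big(-\int_0^tn(x+u\theta,\pm\theta)\,du\Big)dt\,dx.\tag{5}$$
Here paths with velocity $-\theta$ are parametrised by their endpoint. For $a\ge0$, (5) decreases with the switching rates, whereas the limit in Lemma 2 increases.

### 3.2. Incomparability

A tilde marks quantities belonging to a second excess rate $\tilde\gamma$ for the same target.

**Theorem 1.** *Let $d\ge2$ and $s\ge0$. If $s=0$, suppose that both processes satisfy Assumption 2. If $\tilde\sigma_s^2(f)\le\sigma_s^2(f)$ for all $f\in C_c^\infty(\mathbb R^d)$, then*
$$\tilde\gamma_i(x,\theta)+\tilde\gamma_i(x,-\theta)=\gamma_i(x,\theta)+\gamma_i(x,-\theta)\quad\text{for all }i,x,\theta.$$
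*In particular, if $\gamma\neq\tilde\gamma$ are positional, then each gives a strictly smaller variance than the other for some $f\in C_c^\infty(\mathbb R^d)$.*

*Proof.* Let $\Delta_i=(\tilde\gamma_i-\gamma_i)^e$ and $\Delta=\sum_i\Delta_i$. We must show that each $\Delta_i$ vanishes.

*Step 1: $\Delta\le0$.* For $\xi$ orthogonal to no velocity, define, with $v$ ranging over the velocities,
$$
\begin{aligned}
R_x(\xi)&=\frac12\sum_{v,i}\Delta_i(x,v)\Big(\frac1{\xi\cdot F_iv}-\frac1{\xi\cdot v}\Big)^2\\
&=\sum_v\frac{\Delta(x,v)}{(\xi\cdot v)^2}-\sum_{v,i}\frac{\Delta_i(x,v)}{(\xi\cdot v)(\xi\cdot F_iv)}.
\end{aligned}
$$
The second line uses $\Delta_i(x,F_iv)=\Delta_i(x,v)$. Subtracting the limits in Lemma 2 for the two processes gives $\int a^2R_x(\xi)\pi\,dx\le0$ for every $a$. By continuity, $R_x(\xi)\le0$ for every $x$.

Now let $\xi$ be adapted to $\theta$. Since $d\ge2$, we have $F_i\theta\ne\pm\theta$, so $\xi\cdot F_i\theta=-2\theta_i\xi_i\ne0$. For small $\varepsilon\ne0$ the vector $\xi+\varepsilon\theta/d$ is orthogonal to no velocity, and its inner product with $\theta$ is $\varepsilon$. As $\varepsilon\to0$, the unbounded terms are those with $v=\pm\theta$ in the first sum and those with $v=\pm\theta,\pm F_i\theta$ in the second. Hence
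$$0\ge R_x(\xi+\varepsilon\theta/d)=\frac{2\Delta(x,\theta)}{\varepsilon^2}+\frac2\varepsilon\sum_i\frac{\Delta_i(x,\theta)}{\theta_i\xi_i}+O(1).\tag{6}$$
It follows that $\Delta(x,\theta)\le0$.

*Step 2: $\Delta=0$.* Suppose $\Delta(x_0,\theta)<0$. As $x\to x_0$ and $t\downarrow0$, replacing $n$ by $\tilde n$ changes the sum over $\pm$ in (5) by
$$-2t\Delta(x_0,\theta)+o(t)>0.$$
Take a non-zero $a\ge0$ supported in a sufficiently small ball about $x_0$. Then $\tilde\Lambda(a)>\Lambda(a)$, which contradicts the hypothesis by Lemma 1.

*Step 3: $\Delta_j=0$.* The first term on the right of (6) vanishes, and $\varepsilon$ may have either sign. Thus $\sum_i\Delta_i(x,\theta)/(\theta_i\xi_i)=0$ for all adapted $\xi$. By continuity this holds for all $\xi\in\theta^\perp$ with non-zero coordinates. Choose $\theta_i\xi_i=1$ for $i\ne j$ and $\theta_j\xi_j=1-d$. Since $\sum_{i\ne j}\Delta_i=-\Delta_j$, we get $-\Delta_j-\Delta_j/(d-1)=0$. ∎

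*Remark 2.* For general rates the conclusion cannot be strengthened to $\tilde\gamma=\gamma$. By Proposition 1, $\gamma$ and $\gamma^*$ give every observable the same variance.

An arbitrarily large gain is available at an arbitrarily small cost in extra switches.

**Corollary 1.** *Let $d\ge2$, let $U$ be as in Remark 1, and let $\gamma$ be bounded. For every $\varepsilon>0$ there are $f,\eta\in C_c^\infty(\mathbb R^d)$, with $\eta\ge0$ and $\pi(\eta)<\varepsilon$, such that adding $\eta$ to $\gamma_1$ gives $\tilde\sigma^2(f)<\varepsilon\sigma^2(f)$.*

*Proof.* For small $\delta$, choose $a$ with $1_{\{|x|\le\delta/2\}}\le a\le1_{\{|x|\le\delta\}}$. Choose $0\le\eta\le\delta^{-3/2}1_{\{|x|\le2\delta\}}$ with $\eta=\delta^{-3/2}$ for $|x|\le\delta$. Then (5), with $s=0$, gives $\Lambda(a)\ge c\delta^{d+1}$ and $\tilde\Lambda(a)\le C\delta^{d+3/2}$. Also $\pi(\eta)\le C\delta^{d-3/2}$. Take $\delta$ small and then $\omega$ large in Lemma 1. ∎

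### 3.3. Example: the Gaussian distribution

To treat a given observable we need upper bounds on the variance. The following lemma is proved in Appendix A.2.

**Lemma 3.** *Let $\gamma$ be positional, and let $h_i:E\to\mathbb R$ be measurable, locally bounded and odd in $\theta_i$.*

*(i) If $h_i=h_i^e$ or $h_i=h_i^o$, then $\big\|\int_0^T(n_ih_i)(Z(t))\,dt\big\|^2\le T\mu(n_ih_i^2)$.*

*(ii) Suppose $h_i=h_i^e$ for all $i$. Let $\phi\in L^2(\mu)$ be continuous, with $t\mapsto\phi(x+t\theta,\theta)$ continuously differentiable for all $(x,\theta)$. Put $f=-(L\phi)^e+\sum_in_ih_i$. Then*
$$\Big\|\int_0^Tf(Z(t))\,dt\Big\|\le2\mu(\phi^2)^{1/2}+\Big(T\sum_i\mu\big(n_i(D_i\phi-h_i)^2\big)\Big)^{1/2}.$$

**Proposition 2.** *Let $\pi$ be the standard Gaussian on $\mathbb R^2$ and let $f(x)=x_1x_2$. There is a non-negative $\eta\in C_c^\infty(\mathbb R^2)$ such that, for all small $\varepsilon>0$, the excess rates $\tilde\gamma_1=\tilde\gamma_2=\varepsilon\eta$ give $f$ a strictly smaller asymptotic variance than the canonical rates.*

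*Proof.* Let $m_t(x,\theta)$ be the mean position at time $t$ of the one-dimensional canonical process started at $(x,\theta)$. It is continuous in $x$, by the Feller property [7] and the bounded speed. Exponential ergodicity with an exponential Lyapunov function [10, Theorem 5] gives $|m_t(x,\theta)|\le Ce^{C|x|-ct}$.

The coordinates of the canonical process in the plane are independent. With $P_t$ its semigroup,
$$\phi(x,\theta):=\int_0^\infty P_tf(x,\theta)\,dt=\int_0^\infty m_t(x_1,\theta_1)\,m_t(x_2,\theta_2)\,dt$$
is therefore continuous and grows at most exponentially. Conditioning on the first switch gives
$$\phi(x,\theta)=\int_0^\infty e^{-\int_0^u\sum_i\lambda_i(x+v\theta,\theta)\,dv}\,\Big[f+\sum_i\lambda_i(\phi+D_i\phi)\Big](x+u\theta,\theta)\,du.$$
Thus $\phi$ is continuously differentiable along the lines of motion, and $L\phi=-f$. The martingale decomposition (11) of Appendix A.2 yields $\sigma^2(f)=\sum_i\mu(n_i(D_i\phi)^2)$.

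For the perturbed process, $(\tilde L\phi)^e=-f+\varepsilon\eta\sum_iD_i\phi^e$. Apply Lemma 3(ii) to that process with $h_i=\varepsilon\eta D_i\phi^e/\tilde n_i$, where $0/0=0$. Almost everywhere $D_i\phi-h_i=D_i\phi^o+(n_i/\tilde n_i)D_i\phi^e$, and cross terms vanish by parity. Therefore
$$\tilde\sigma^2(f)-\sigma^2(f)\le\varepsilon\sum_i\mu\Big(\eta\Big[(D_i\phi^o)^2-\frac{n_i}{n_i+\varepsilon\eta}(D_i\phi^e)^2\Big]\Big).\tag{7}$$

By symmetry $\phi(0,\theta)=\kappa\theta_1\theta_2$, where $\kappa=\int_0^\infty m_t(0,1)^2dt$. We have $\kappa>0$ because $m_t(0,1)\sim t$ as $t\downarrow0$. So at the origin $D_i\phi^o=0$ and $|D_i\phi^e|=2\kappa$.

Choose $\eta\not\equiv0$ supported in a ball on which $|D_i\phi^o|<|D_i\phi^e|$ for both $i$ and all $\theta$. Since $n_i=|x_i|/2>0$ almost everywhere, the sum in (7) has a strictly negative limit as $\varepsilon\downarrow0$. ∎

## 4. Failure of the Central Limit Theorem for a unimodal target

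We call a density *unimodal* if it has a unique maximum and its superlevel sets are convex.

**Theorem 2.** *Let $r:[1,\infty)\to(0,\infty)$ tend to zero at infinity. There is a unimodal $C^\infty$ density on $\mathbb R^2$, satisfying*
$$c\,e^{-(|x_1|+|x_2|)/2}\le\pi(x)\le C\,e^{-(|x_1|+|x_2|)/2}\tag{8}$$
*and $\pi(|\nabla U|)<\infty$, with the following properties.*

*(i) The canonical process converges to $\mu$ in total variation from every initial state.*

*(ii) For the stationary canonical process, $\operatorname{Var}[\pi_T(x_1)]\ge r(T)$ for all large $T$. Moreover, there is a Borel set $B$ with*
$$\limsup_{T\to\infty}\mathbb P\big(|\pi_T(1_B)-\pi(B)|\ge r(T)\big)\ge\tfrac12.$$

*(iii) For the stationary process with any constant excess rate $\gamma_1=\gamma_2>0$, and every $f\in L^2(\pi)$,*
$$\sqrt T\,(\pi_T(f)-\pi(f))\Rightarrow\mathcal N(0,\sigma^2(f)),\qquad \sigma^2(f)\le C_\gamma\operatorname{Var}_\pi(f).$$

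For $r(T)=1/\log(1+T)$, part (ii) shows that $T^\alpha(\pi_T(1_B)-\pi(B))$ is not tight for any $\alpha>0$. The density consists of flat terraces separated by steep walls, and it is not log-concave.

### 4.1. Construction of the target

Put $y_1=(x_1+x_2)/2$ and $y_2=(x_1-x_2)/2$, so that $|y|_\infty=(|x_1|+|x_2|)/2$. In these coordinates the position $Y(t)$ moves horizontally or vertically at unit speed, and every switch is a right-angle turn.

Choose $1\le T_1<T_2<\cdots\to\infty$ with $r(T)\le e^{-2(k+1)}$ for $T\ge T_k$. For $j\ge2$ put $\delta_j=e^{-2j}/T_j<1/4$.

Let $\chi_1(t)=\exp(-t^2/(1-t^2))$ for $|t|<1$, and $\chi_1(t)=0$ otherwise. For $j\ge2$, let $\chi_j$ be the convolution of $1_{\{|t|\le j-\delta_j/2\}}$ with the probability density proportional to $\chi_1(2t/\delta_j)$. Then $\chi_j(t)=1$ for $|t|\le j-\delta_j$ and $\chi_j(t)=0$ for $|t|\ge j$. Convolution preserves log-concavity, so every $\chi_j$ is smooth, even and log-concave. With $c_0$ the normalising constant, define
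$$\pi=c_0\sum_{j\ge1}e^{-j}\chi_j(y_1)\chi_j(y_2).$$

Locally all but finitely many terms are constant, so $\pi$ is smooth. When $k\le|y|_\infty<k+1$, the terms with $j\le k$ vanish and those with $j\ge k+2$ equal $e^{-j}$. This proves (8). Also $\int|\nabla\pi|\le C\sum_jje^{-j}<\infty$.

Put $S_k=\sum_{j>k}e^{-j}$. For $k\ge 1$ and $S_k<u\le S_{k-1}$,
$$\{\pi\ge c_0u\}=\{\chi_k(y_1)\chi_k(y_2)\ge e^k(u-S_k)\},$$
which is convex. The maximum of $\pi$ is attained only at the origin and is nondegenerate.

By [11, Theorem 1], total variation convergence holds whenever $U\in C^3$ has a nondegenerate local minimum and $U(x)\ge c\log|x|-C$ for some $c>d$. This proves (i). Part (iii) is proved in Appendix A.3.

### 4.2. Slow convergence of the canonical process

*Proof of Theorem 2(ii).* Let $W_k$ be the set where $|y_1|$ or $|y_2|$ belongs to $\bigcup_{l>k}[l-\delta_l,l]$. Let $\Omega_k$ be the event that the time spent in $W_k$ during $[0,T_k]$ is less than $1/4$. By (8) the marginal densities of $y_1$ and $y_2$ are bounded, so Markov's inequality gives
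$$\mathbb P(\Omega_k^c)\le CT_k\sum_{l>k}\delta_l\le Ce^{-2k}.$$

Put $I_j=[j+\frac14,j+\frac12]$. We claim that the following holds almost surely on $\Omega_k$.

> If at some time $t_0\le T_k$ the motion is vertical and $Y_1(t_0)\in I_j$ with $j\ge k$, then $j<Y_1<j+\frac34$ throughout $[0,T_k]$. The same holds with the two coordinates exchanged.

In the strip $j<y_1<j+\frac34$ we have $\pi=c_0\sum_{l>j}e^{-l}\chi_l(y_2)$. Canonical switches in the strip therefore occur only when $|y_2|\in\bigcup_{l>j}[l-\delta_l,l]$.

Let $\mathcal J$ be the largest subinterval of $[0,T_k]$ containing $t_0$ during which the path is in the strip. Each stretch of horizontal motion in $\mathcal J$ has a switch at its end nearest $t_0$, and $Y_2$ is constant along the stretch. The whole stretch thus lies in $W_k$. On $\Omega_k$, the total variation of $Y_1$ over $\mathcal J$ is consequently less than $1/4$. The path stays at positive distance from the boundary of the strip, so $\mathcal J=[0,T_k]$. This proves the claim.

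*The mean.* With probability at least $ce^{-k}$, the initial motion is vertical and $Y_1(0)\in I_k$. For $T_{k-1}\le T\le T_k$ and $k$ large, the claim gives
$$\mathbb E[\pi_T(y_1)^2]\ge ce^{-k}-Ce^{-2k}\ge e^{-2k}\ge r(T).$$
The process is symmetric in $x_1$ and $x_2$, so $\|\pi_T(y_1)\|\le\|\pi_T(x_1)\|$. Since $\pi(x_1)=0$, the variance bound follows.

*The set $B$.* Let $B_j=\{y\in I_j\times I_j\}$. On $B_j$ the density equals $c_0S_j$, so $p_j:=\pi(B_j)$ is a fixed multiple of $e^{-j}$. In particular $\sum_{j>k}p_j=p_k/(e-1)<0.6\,p_k$.

Define $\alpha_k\in\{0,1\}$ recursively. Put
$$H_k=\sum_{j<k}\alpha_j\big(\pi_{T_k}(1_{B_j})-p_j\big).$$
Set $\alpha_k=0$ if $\mathbb P(H_k\ge0.8\,p_k)\ge\frac12$, and $\alpha_k=1$ otherwise. Let $B$ be the union of the $B_j$ with $\alpha_j=1$.

The event $\Omega_k\cap\{|Y(0)|_\infty\le k\}$ has probability tending to one. On this event, by the claim, the path avoids every $B_j$ with $j\ge k$ up to time $T_k$. Hence
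$$\pi_{T_k}(1_B)-\pi(B)=H_k-\sum_{j\ge k}\alpha_jp_j.$$
The last sum is below $0.6\,p_k$ if $\alpha_k=0$, and at least $p_k$ if $\alpha_k=1$. In either case the error has modulus at least $0.2\,p_k$ with probability at least $\frac12-o(1)$. Finally, $0.2\,p_k\ge r(T_k)$ for large $k$. ∎

## 5. Effective Sample Size for the Zig-Zag process

Let $N_i=\mu(\lambda_i)$, and suppose that the mean switching rate $N_S=\sum_iN_i$ is finite. As in [7], the effective sample size per switch is
$$\operatorname{Eff}(f)=\frac{\operatorname{Var}_\pi(f)}{\sigma^2(f)\,N_S},$$
defined when $\operatorname{Var}_\pi(f)>0$. A value above one means that a switch is worth more than an independent draw. In dimension one this advantage can be arbitrarily large for all bounded observables at once.

**Example 1.** Let $d=1$, $\gamma=0$ and $U(x)=e^{-a}\cosh(ax)+\text{const}$, with $a\ge1$. For bounded $f$, convexity of $U$ shows that the function $\psi$ in (1) is $O(1/|U'|)$ at infinity. Also $f-\pi(f)=U'\psi-\psi'$. Integrating by parts and using $U''\ge a|U'|$,
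$$\operatorname{Var}_\pi(f)=\pi\big((\psi')^2+U''\psi^2\big)\ge\tfrac a2\,\sigma^2(f).$$
The unnormalised density $\exp(-e^{-a}\cosh(ax))$ is at most $1$, and at least $e^{-1}$ on $[-1,1]$. So $N_S=\frac12\int|\pi'|=\pi(0)\le e/2$, and $\operatorname{Eff}(f)\ge a/e$.

**Theorem 3.** *Let $d\ge2$ and $N_S<\infty$.*

*(i) Under Assumption 2, $\inf\{\operatorname{Eff}(f):0\ne f\in C_c^\infty(\mathbb R^d)\}\le4/d$.*

*(ii) If $\pi(x)=\prod_ip(x_i)$ and $\gamma_i(x,\theta)=\gamma_0(x_i)$ for all $i$, then some bounded observable satisfies $\operatorname{Eff}(f)\le5\sqrt5/(6d)<1$. Assumption 2 is not needed.*

*Proof.* (i) Label the coordinates so that $N_1+N_2\le2N_S/d$. The set $\{\theta_1=\theta_2\}$ has probability $\frac12$. By (2), the process leaves it at mean rate
$$\mu\big((\lambda_1+\lambda_2)1_{\{\theta_1=\theta_2\}}\big)=\tfrac12(N_1+N_2).$$
Hence $\mathbb P(\Theta_1=\Theta_2\text{ on }[0,t])\ge\frac12(1-(N_1+N_2)t)^+$.

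Apply Lemma 1 to $f=a(x)\cos(\omega(x_1-x_2))$, whose variance under $\pi$ tends to $\pi(a^2)/2$. Then let $0\le a\uparrow1$ through $C_c^\infty$. By monotone convergence,
$$\sup_f\frac{\sigma^2(f)}{\operatorname{Var}_\pi(f)}\ge\int_0^\infty(1-(N_1+N_2)t)^+\,dt=\frac1{2(N_1+N_2)}\ge\frac d{4N_S}.$$

(ii) In this part $\pi$ denotes the number $3.14\ldots$. The coordinates of the process are independent and identically distributed. With $m=\sup p$ we have $N_S/d\ge\frac12\int|p'|\ge m$.

Let $G$ be the distribution function of $p$ and put $g=\sqrt2\cos(\pi G)$. Under $p$, this function has mean zero and variance one, and $\int(g')^2p\le b^2$ with $b=\pi m$. Let $\rho(t)=\mathbb E[g(X_1(0))g(X_1(|t|))]$. Since the speed is one, $2(1-\rho(t))\le b^2t^2$. The spectral measure of $\rho$ is therefore a probability measure with second moment at most $b^2$.

The observable $f=g(x_1)g(x_2)$ has variance one and $\sigma^2(f)=\int_{\mathbb R}\rho^2$. We may suppose this is finite. The spectral measure then has a density $h$, and $\sigma^2(f)=2\pi\int h^2$. Following the classical argument of Hodges and Lehmann [14],
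$$4b^2\le\int(5b^2-u^2)^+h(u)\,du\le\Big(\frac{80\sqrt5}{3}\,b^5\int h^2\Big)^{1/2}.$$
Thus $\int h^2\ge3/(5\sqrt5\,b)$, and $\sigma^2(f)\ge6/(5\sqrt5\,m)\ge6d/(5\sqrt5\,N_S)$. ∎

*Remark 3.* Part (i) rules out a uniform advantage over independent sampling, per switch, when $d\ge4$. For $d=2,3$ we have shown this only in the product setting of (ii). We do not claim that the constants are optimal.

## Appendix A

### A.1. Proofs of Lemmas 1 and 2

Write $c_\omega(x)=\cos(\omega\xi\cdot x)$.

*Proof of Lemma 1.* Put $G_t=g(Z(0))g(Z(t))$. Twice the covariance of $gc_\omega$ at lag $t$ is
$$\mathbb E[G_t\,c_\omega(X(t)-X(0))]+\mathbb E[G_t\,c_\omega(X(t)+X(0))]-2\mu(gc_\omega)^2.\tag{9}$$

Fix the initial velocity and the list of components switched during $[0,t]$. By (3), the initial position and the switching times have a joint density. The variable $\xi\cdot(X(t)+X(0))$ is a non-constant affine function of these. So is $\xi\cdot(X(t)-X(0))$, unless $\xi\cdot\Theta$ is constant on $[0,t]$: the coefficient of each switching time is minus the jump of $\xi\cdot\Theta$ at that time.

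By the Riemann–Lebesgue lemma, (9) therefore equals
$$\sum_v\cos(\omega vt)\,C_v(t)+e_\omega(t),\qquad C_v(t)=\mathbb E\big[G_t;\ \xi\cdot\Theta=v\text{ on }[0,t]\big].$$
Here $v$ ranges over the finitely many values of $\xi\cdot\theta$, and $e_\omega$ is uniformly bounded and tends to zero pointwise.

Integrate against $e^{-st}$ over $[0,T]$. As $\omega\to\infty$, the error term vanishes by dominated convergence, and the terms with $v\ne0$ vanish by the Riemann–Lebesgue lemma. The contribution of $[T,\infty)$ tends to zero as $T\to\infty$, uniformly in $\omega$, by the discount factor or by Assumption 2. This gives the stated limit. Applying it to $|g|$ shows that the integral converges absolutely. ∎

*Proof of Lemma 2.* Let $\phi\in C_c^1(E)$ and $g=(s-L)\phi$. By Dynkin's formula, the function $e^{-st}\operatorname{Cov}(g(Z(0)),\phi(Z(t)))$ has derivative $-e^{-st}\operatorname{Cov}(g(Z(0)),g(Z(t)))$. Both are integrable, so the former tends to zero at infinity. Hence $\sigma_s^2(g)=2\operatorname{Cov}_\mu(g,\phi)$.

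We have $L(\phi^2)=2\phi L\phi+\sum_i\lambda_i(D_i\phi)^2$ and $\mu(L\phi)=\mu(L(\phi^2))=0$. Therefore
$$\sigma_s^2((s-L)\phi)=2s\operatorname{Var}_\mu(\phi)+\sum_i\mu\big(n_i(D_i\phi)^2\big).\tag{10}$$

Take $\phi=bc_\omega$. As $\omega\to\infty$, the right side of (10) tends to the limit claimed in the lemma. Moreover,
$$(s-L)\phi=\omega a\sin(\omega\xi\cdot x)+c_\omega\,(s-L)b.$$
By Lemma 1, $\sigma_s(c_\omega(s-L)b)\to0$. The triangle inequality for $\sigma_s$ completes the proof. ∎

### A.2. Proof of Lemma 3

Let $\mathcal T_i$ be the set of times in $[0,T]$ at which component $i$ switches. For locally bounded $h$ that is odd in $\theta_i$, define
$$M_i(h)=\sum_{t\in\mathcal T_i}h(Z(t-))-\int_0^T(n_ih)(Z(t))\,dt-\frac12\int_0^T(\theta_i\partial_iU\,h)(Z(t))\,dt.$$
By (2) this is a compensated sum of jumps. If $\mu(n_ih^2)<\infty$, then $\|M_i(h)\|^2=T\mu(n_ih^2)$, and such sums are orthogonal for different $i$. We may assume the right sides in the lemma are finite. For $\phi$ as in (ii), the chain rule gives
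$$\phi(Z(T))-\phi(Z(0))=\int_0^TL\phi(Z(t))\,dt+\sum_iM_i(D_i\phi).\tag{11}$$

Let $\mathcal R$ act on functionals of the path by the reversal in Proposition 1. Since $\gamma$ is positional, reversal preserves the law of the path. So $\Pi_\kappa=\frac12(I+\kappa\mathcal R)$ is an $L^2$ contraction for $\kappa=\pm1$.

Suppose $h(x,-\theta)=\kappa h(x,\theta)$. Reversal changes the state just before a switch from $(x,\theta)$ to $(x,-F_i\theta)$. It therefore multiplies the three terms of $M_i(h)$ by $-\kappa$, $\kappa$ and $-\kappa$ respectively. Thus
$$\Pi_\kappa M_i(h)=-\int_0^T(n_ih)(Z(t))\,dt,$$
which proves (i). Combining this identity with (11), we obtain
$$\int_0^Tf(Z(t))\,dt=\Pi_{+1}\Big[\phi(Z(0))-\phi(Z(T))+\sum_iM_i(D_i\phi-h_i)\Big].$$
Taking norms proves (ii). ∎

### A.3. Proof of Theorem 2(iii)

Constants may depend on $\gamma$. The main task is to show that
$$\Big\|\int_0^Tg(Z(t))\,dt\Big\|^2\le CT\mu(g^2)\qquad\text{for }g\in L_0^2(\mu),\ T\ge1.\tag{12}$$

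*Step 1: control of the walls.* For non-negative $v\in C_c^1(\mathbb R^2)$ we claim that
$$\pi(|\nabla U|\,v)\le C\,\pi(v+|\nabla v|).\tag{13}$$
The density is non-increasing in each $|y_i|$. For $|y_i|<1$, only the term $j=1$ contributes to $\partial_{y_i}\pi$, and that contribution is bounded with compact support. With $\zeta(t)=\max(-1,\min(1,t))$, it follows that
$$|\partial_{y_i}\pi|\le-\zeta(y_i)\,\partial_{y_i}\pi+C\pi.$$
Multiplying by $v$ and integrating by parts gives (13).

*Step 2: a dense class of observables.* Let $\pi_0\propto e^{-V}$ with $V(x)=\frac12\sum_i\sqrt{1+x_i^2}$. By (8), $w=\pi_0/\pi$ is bounded above and away from zero. Let $\mathcal Au=\operatorname{div}\nabla u-\nabla V\cdot\nabla u$.

We use three standard facts [3]. The log-concave measure $\pi_0$ satisfies a Poincaré inequality. The operator $\mathcal A$ is essentially self-adjoint on $C_c^\infty$ in $L^2(\pi_0)$, and the kernel of its closure consists of the constants. For $u\in C_c^\infty$,
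$$\pi_0((\mathcal Au)^2)=\pi_0\big(|\nabla^2u|^2+\nabla u\cdot\nabla^2V\nabla u\big).$$
Since $V$ is convex and $\pi_0(|\nabla u|^2)=-\pi_0(u\mathcal Au)$, the first and third facts give
$$\pi(|\nabla u|^2+|\nabla^2u|^2)\le C\pi(f^2),\qquad\text{where } f=-w\mathcal Au.\tag{14}$$
By the second fact, $\mathcal A(C_c^\infty)$ is dense in $L^2_0(\pi_0)$. Multiplication by $w$ maps this space isomorphically onto $L_0^2(\pi)$, so the functions $f$ in (14) are dense in $L^2_0(\pi)$.

*Step 3: proof of (12).* For such $f$, put $J=w\nabla u$, $q=\partial_1J_2+\partial_2J_1$ and $\phi=\theta\cdot J$, with derivatives taken in $x$. By (2),
$$(L\phi)^e=\operatorname{div}J-\nabla U\cdot J+\theta_1\theta_2q=-f+\theta_1\theta_2q.$$
Lemma 3(ii), with $h_1=h_2=\theta_1\theta_2q/n$, gives
$$\Big\|\int_0^Tf(X(t))\,dt\Big\|\le2\pi(|J|^2)^{1/2}+\sqrt T\,\Big[\pi\Big(4\sum_in_iJ_i^2+\frac{q^2}n\Big)\Big]^{1/2}.$$

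Since $\gamma>0$, the rate $n$ is comparable to $1+|\nabla U|$. Since $\nabla w=w(\nabla U-\nabla V)$ and $\nabla V$ is bounded,
$$|J|\le C|\nabla u|,\qquad|q|\le C\big(|\nabla^2u|+(1+|\nabla U|)|\nabla u|\big).$$
The quantity in square brackets is thus at most $C\pi\big(|\nabla^2u|^2+(1+|\nabla U|)|\nabla u|^2\big)$. By (13) with $v=|\nabla u|^2$, followed by (14), this is at most $C\pi(f^2)$. By density, (12) holds on $L_0^2(\pi)$.

A general $g\in L_0^2(\mu)$ has an orthogonal decomposition
$$g=g_0(x)+\theta_1g_1(x)+\theta_2g_2(x)+\theta_1\theta_2g_{12}(x).$$
Because $n_i\ge\gamma_i>0$, Lemma 3(i) and approximation by bounded functions give (12) for each of the last three terms. This proves (12).

*Step 4: the CLT.* Let $P_t$ be the semigroup on $L^2(\mu)$. For $g\in L^2_0(\mu)$, (12) and Jensen's inequality give $T^{-1}\int_0^TP_tg\,dt\to0$ in $L^2(\mu)$. In particular the process is ergodic. With $L$ now denoting the $L^2$ generator,
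$$g-\frac1T\int_0^TP_tg\,dt=-L\int_0^T\Big(1-\frac tT\Big)P_tg\,dt,$$
so the range of $L$ is dense in $L^2_0(\mu)$.

For a stationary ergodic Markov process and $g$ in the range of the $L^2$ generator, $T^{-1/2}\int_0^Tg(Z(t))\,dt$ converges in law to a centred normal distribution [5, Theorem 2.1]. Its variance converges to the variance of that distribution, since the integral differs from a martingale with stationary increments by a term bounded in $L^2$. By (12), replacing $g$ by $g'$ changes the normalised integral by at most $C\mu((g-g')^2)^{1/2}$ in $L^2$, uniformly in $T\ge1$. Both conclusions therefore extend to all of $L_0^2(\mu)$, and (12) gives the bound on $\sigma^2(f)$. ∎
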